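# INTEGRAL FUNCTIONALS WITH CODIFFERENTIABLE INTEGRANDS *VIA* THE HAHN–BANACH THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper a short proof is given of Dolgopolik's theorem that the main functional of the calculus of variations is codifferentiable on $W^{1,p}$, provided the integrand is codifferentiable and satisfies, together with its codifferential, the Carathéodory condition and the growth condition of order $p$. The compactness of the codifferential and the interchange of maximum and integral are obtained together from one sublinear functional on $L_1$. No measurable selection theorem is used, and one argument covers all $1\le p\le\infty$ and all open sets. In particular, the boundedness and the segment property of the domain, previously required for $p=1$, are removed. The known continuity of the codifferential (for $p>1$, and for $p=1$ under a structural assumption) and the Euler–Lagrange inclusion are recovered.

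**Mathematics Subject Classification.** 49J52, 49K10, 28B20.

*Keywords and phrases.* Codifferentiable function, calculus of variations, integral functional, support function.

## 1. Introduction

In this paper we return to the codifferentiability of the functional

$$\mathcal I(u)=\int_\Omega g(x,u(x),\nabla u(x))\,dx,\qquad u\in W^{1,p}(\Omega,\mathbb R^m).$$

Codifferentials are due to Demyanov (*cf.* [4]), and they were applied to this functional by Dolgopolik [5]. His main result ([5], Thm. 5.1) states that a codifferential of $\mathcal I$ is obtained by integrating the measurable selections of a codifferential of $g$. Besides the Carathéodory and growth conditions, it assumes that $\Omega$ is bounded and has the segment property, that the remainder in the expansion of $g$ is small in $L_1$, and, for $p=\infty$, that the codifferential of $g$ obeys an additional uniform bound.

Two facts have to be established: a maximum can be taken out of the integral, and the sets of integrated selections are weak\* compact. In [5] the first follows from the Filippov theorem. The second takes most of the work. A dense sequence of smooth functions transfers the question to the closedness of an $\ell_2$-valued Aumann integral, and the case $p=\infty$ is then reduced to $p=1$.

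The theorem was improved in [6], Theorem 2.3. There the condition on the remainder is dropped and, for $p>1$, so are the assumptions on $\Omega$. For $p=1$ the domain is still bounded and has the segment property. The simplest form of the argument known to us is the one given for expectation functionals in [7], Lemmas 1 and 2, which is modelled on [5, 6]. It keeps the Filippov theorem and derives compactness from the Eberlein–Šmulian theorem, the weak compactness criterion in $L_1$, the reflexivity of $L_q$ and Mazur's lemma. The cases $p<\infty$ and $p=\infty$ are treated separately, and $p=1$ is left out as much more cumbersome.

Our goal is to obtain both facts in one step. After division by the majorants from the growth condition, the selections become uniformly bounded, whatever $p$ is. They are then exactly the linear minorants of one sublinear functional on $L_1$. The Banach–Alaoglu theorem gives the compactness, and the Hahn–Banach theorem gives the maximum. This is Lemma 3.2, which needs none of the tools listed above and no property of Sobolev spaces. The theorem of [5] follows from it in a few lines. Two further short arguments give the stronger statement of [6], with no restriction on the open set $\Omega$ even for $p=1$.

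The ingredients are classical. The description of the linear minorants of an integral of sublinear functions goes back to Strassen ([12], Thm. 1); see also [10, 11] and [3], Section 2.7. For the weak\* compactness of sets of bounded selections, and its transfer to integrably bounded ones by means of a weight, see [2], Chapter V. The use of dominated convergence for the remainder is taken from [6]. Our contribution is the observation that these devices, proved below in the form needed, replace the selection and closedness arguments of the earlier proofs.

## 2. Codifferentiable integrands

In this section we fix the notation and the assumptions. Throughout, $E$ is a real normed space, $\Omega\subset\mathbb R^d$ is an arbitrary open set, $1\le p\le\infty$ and $1/p+1/q=1$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\rho_H$ is the Hausdorff metric. We identify $\mathbb R\times E^*$, normed by $|a|+\|\varphi\|$, with the dual of $\mathbb R\times E$, normed by $\max\{|t|,\|h\|\}$. Its weak\* topology is the product of the usual topology of $\mathbb R$ and the weak\* topology of $E^*$.

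**Definition 2.1.** A function $f\colon E\to\mathbb R$ is *codifferentiable* at $u$ if there are nonempty convex weak\* compact sets $\underline df(u),\overline df(u)\subset\mathbb R\times E^*$ such that the functions

$$\Phi_f(u;h)=\max_{[a,\varphi]\in\underline df(u)}(a+\varphi(h)),\qquad \Psi_f(u;h)=\min_{[b,\psi]\in\overline df(u)}(b+\psi(h))$$

satisfy $\Phi_f(u;0)+\Psi_f(u;0)=0$ and, for every $h\in E$,

$$f(u+\alpha h)-f(u)=\Phi_f(u;\alpha h)+\Psi_f(u;\alpha h)+o(\alpha)\quad\text{as }\alpha\downarrow0.$$

The pair $[\underline df(u),\overline df(u)]$ is a *codifferential* of $f$ at $u$. If it can be chosen Hausdorff continuous in $u$, then $f$ is *continuously codifferentiable*.

A function on $\Omega\times\mathbb R^n$ satisfies the *Carathéodory condition* if it is measurable in $x$ for every $y$ and continuous in $y$ for a.e. $x$. For a mapping $F$ with nonempty compact values, continuity refers to $\rho_H$, and measurability means that $\{x\mid F(x,y)\cap U\ne\emptyset\}$ is measurable for every open $U$ (*cf.* [1], Chap. 8).

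**Definition 2.2.** An integrand $g\colon\Omega\times\mathbb R^n\to\mathbb R$ is *admissible of order $p$* if the following conditions hold.

1. For a.e. $x$ the function $g(x,\cdot)$ has a codifferential $[\underline dg(x,y),\overline dg(x,y)]$ at every $y\in\mathbb R^n$.
2. The mappings $g$, $\underline dg$ and $\overline dg$ satisfy the Carathéodory condition.
3. If $p<\infty$, there are $C\ge0$ and nonnegative $\beta_0\in L_1(\Omega)$, $\gamma_0\in L_q(\Omega)$ such that for a.e. $x$, all $y$ and all $[a,v]\in\underline dg(x,y)\cup\overline dg(x,y)$
$$|g(x,y)|,\ |a|\le\beta_0(x)+C|y|^p,\qquad |v|\le\gamma_0(x)+C|y|^{p-1},$$
where $|y|^0=1$. If $p=\infty$, then for every $N\in\mathbb N$ there is $\beta_N\in L_1(\Omega)$ that bounds $|g(x,y)|$, $|a|$ and $|v|$ for a.e. $x$ and all $|y|\le N$.

For $y=(u,\xi)$ and $n=m+md$ these are, up to constants, the conditions on $g$ in [5], Definition 4.18, without its item 4 on the remainder. We write $\Phi_g(x,y;z)$ and $\Psi_g(x,y;z)$ for the functions of Definition 2.1 associated with $g(x,\cdot)$.

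The growth condition will be used only in the following form. For every nonnegative $r\in L_p(\Omega)$ there are strictly positive $\beta\in L_1(\Omega)$ and $\gamma\in L_q(\Omega)$ such that for a.e. $x$ and all $|y|\le r(x)$

$$|g(x,y)|\le\beta(x),\quad |a|\le\beta(x),\quad |v|\le\gamma(x)\qquad\forall[a,v]\in\underline dg(x,y)\cup\overline dg(x,y).\tag{2.1}$$

Indeed, take $\beta_0+Cr^p$ and $\gamma_0+Cr^{p-1}$, or take $\beta_N$ with $N\ge\|r\|_\infty$ for both, and add $e^{-|x|}$.

The *support function* of a nonempty compact convex set $K\subset\mathbb R^k$ is $\sigma(K,e)=\max_{s\in K}\langle s,e\rangle$. It is sublinear in $e$ and jointly continuous in $(K,e)$. By the separation theorem and continuity,

$$s\in K\iff\langle s,e\rangle\le\sigma(K,e)\quad\forall e\in\mathbb Q^k.\tag{2.2}$$

**Remark 2.3.** Let $F$ be $\underline dg$ or $\overline dg$. The inequality $\sigma(F(x,y),e)>c$ says that $F(x,y)$ meets the open set $\{s\mid\langle s,e\rangle>c\}$. Hence $\sigma(F(x,y),e)$ is measurable in $x$ and continuous in $(y,e)$. Approximation by simple functions shows that $\sigma(F(x,y(x)),e(x))$ is measurable whenever $y(\cdot)$ and $e(\cdot)$ are. The same is true of $g(x,y(x))$.

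We use three textbook facts of functional analysis (*cf.* [8]).

- *The Hahn–Banach theorem.* A linear functional dominated on a subspace by a sublinear functional $P$ extends to a linear functional $\ell\le P$ on the whole space. In particular, for every $z$ there is a linear $\ell\le P$ with $\ell(z)=P(z)$.
- *The Banach–Alaoglu theorem.* A bounded weak\* closed subset of a dual space is weak\* compact.
- The dual of $L_1(\Omega,\mathbb R^k)$ is $L_\infty(\Omega,\mathbb R^k)$.

## 3. Codifferentiability of the main functional

Fix a bounded linear operator $\Lambda\colon E\to L_p(\Omega,\mathbb R^n)$. The case to keep in mind is

$$E=W^{1,p}(\Omega,\mathbb R^m),\qquad\Lambda u=(u,\nabla u).\tag{3.1}$$

Given sets $F(x)\subset\mathbb R\times\mathbb R^n$, $x\in\Omega$, denote by $\mathcal J(F)$ the set of pairs $[A,\varphi]$ of the form

$$A=\int_\Omega a(x)\,dx,\qquad\varphi(h)=\int_\Omega\langle v(x),\Lambda h(x)\rangle\,dx\quad\forall h\in E,$$

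where $[a,v]$ is a measurable selection of $F$, *i.e.* a measurable function with $[a(x),v(x)]\in F(x)$ a.e. The integrals exist for all $F$ considered below.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^d$ be open, $1\le p\le\infty$, and let $g$ be admissible of order $p$. Then the functional*

$$\mathcal I(u)=\int_\Omega g(x,\Lambda u(x))\,dx$$

*is finite and codifferentiable at every $u\in E$, and it has the codifferential*

$$\underline d\mathcal I(u)=\mathcal J\big(\underline dg(\cdot,\Lambda u(\cdot))\big),\qquad\overline d\mathcal I(u)=\mathcal J\big(\overline dg(\cdot,\Lambda u(\cdot))\big).\tag{3.2}$$

In the case (3.1) one has $v=(v_1,v_2)$ and $\varphi(h)=\int_\Omega(\langle v_1,h\rangle+\langle v_2,\nabla h\rangle)\,dx$. Thus (3.2) are precisely the sets of [5], Theorem 5.1, and that theorem is contained in Theorem 3.1.

The proof rests on two lemmas.

**Lemma 3.2.** *Let $F(x)\subset\mathbb R\times\mathbb R^n$ be nonempty compact convex sets such that $\sigma(F(\cdot),e(\cdot))$ is measurable for every measurable $e(\cdot)$. Suppose that for a.e. $x$ one has $|a|\le\beta(x)$ and $|v|\le\gamma(x)$ for all $[a,v]\in F(x)$, where $\beta\in L_1(\Omega)$ and $\gamma\in L_q(\Omega)$ are strictly positive. Then $\mathcal J(F)$ is a nonempty convex weak\* compact subset of $\mathbb R\times E^*$, and*

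$$\max_{[A,\varphi]\in\mathcal J(F)}(tA+\varphi(h))=\int_\Omega\sigma\big(F(x),[t,\Lambda h(x)]\big)\,dx\qquad\forall t\in\mathbb R,\ h\in E.\tag{3.3}$$

*Proof.* The sets

$$K(x)=\big\{[a/\beta(x),\,v/\gamma(x)]\ \big|\ [a,v]\in F(x)\big\}\tag{3.4}$$

lie in the ball of radius $2$, and $\sigma(K(x),[e_0,e_1])=\sigma(F(x),[e_0/\beta(x),e_1/\gamma(x)])$. Hence

$$P(z)=\int_\Omega\sigma(K(x),z(x))\,dx$$

is a well defined sublinear functional on $Z=L_1(\Omega,\mathbb R^{1+n})$, and $|P(z)|\le2\|z\|_1$. Let $S$ be the set of all linear functionals $\ell\le P$ on $Z$. It is a bounded, convex and weak\* closed subset of $Z^*=L_\infty(\Omega,\mathbb R^{1+n})$, so it is weak\* compact. By the Hahn–Banach theorem it is nonempty and

$$\max_{s\in S}\int_\Omega\langle s(x),z(x)\rangle\,dx=P(z)\qquad\forall z\in Z.\tag{3.5}$$

We claim that $S$ is the set of measurable selections of $K$. A selection belongs to $S$, since $\langle s(x),z(x)\rangle\le\sigma(K(x),z(x))$ a.e. Conversely, let $s\in S$. Take $z$ equal to $e\in\mathbb Q^{1+n}$ on a set $B$ of finite measure and to zero elsewhere. Then

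$$\int_B\langle s(x),e\rangle\,dx\le\int_B\sigma(K(x),e)\,dx.$$

As $B$ is arbitrary, $\langle s(x),e\rangle\le\sigma(K(x),e)$ a.e. There are countably many $e$, so $s(x)\in K(x)$ a.e. by (2.2).

By Hölder's inequality,

$$T(t,h)=[\,t\beta,\ \gamma\Lambda h\,]$$

defines a bounded linear operator $T\colon\mathbb R\times E\to Z$. By the claim, $s=[s_0,s_1]$ runs over $S$ exactly when $[a,v]=[\beta s_0,\gamma s_1]$ runs over the measurable selections of $F$. Moreover,

$$\int_\Omega\langle s,T(t,h)\rangle\,dx=t\int_\Omega a\,dx+\int_\Omega\langle v,\Lambda h\rangle\,dx.$$

Thus $\mathcal J(F)=T^*(S)$. An adjoint operator is linear and continuous for the weak\* topologies, so $\mathcal J(F)$ is nonempty, convex and weak\* compact. Finally, (3.5) with $z=T(t,h)$ is (3.3). □

The conclusion of the second lemma is a hypothesis in [5]. The lemma can therefore be skipped if only the original theorem is wanted.

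**Lemma 3.3.** *Let $g$ be admissible of order $p$, and let $u,h\in E$. For $\alpha>0$, writing $y=\Lambda u(x)$ and $z=\Lambda h(x)$, put*

$$\varepsilon(x,\alpha)=\frac1\alpha\Big(g(x,y+\alpha z)-g(x,y)-\Phi_g(x,y;\alpha z)-\Psi_g(x,y;\alpha z)\Big).$$

*Then $\int_\Omega|\varepsilon(x,\alpha)|\,dx\to0$ as $\alpha\downarrow0$.*

*Proof.* Take $\gamma$ from (2.1) for $r=|\Lambda u|+|\Lambda h|$. Fix $x$ outside a null set, and put $M=2\gamma(x)|z|$ and $\theta(t)=g(x,y+tz)$. For $t\in[0,1]$ the functions $\Phi_g(x,y+tz;\cdot)$ and $\Psi_g(x,y+tz;\cdot)$ are Lipschitz with constant $\gamma(x)$, and their sum vanishes at zero. Hence

$$|\Phi_g(x,y+tz;\alpha z)+\Psi_g(x,y+tz;\alpha z)|\le M\alpha,\tag{3.6}$$

and so $\limsup_{\alpha\downarrow0}|\theta(t+\alpha)-\theta(t)|/\alpha\le M$.

It follows that $|\theta(\alpha)-\theta(0)|\le M\alpha$ for $\alpha\in(0,1]$. Indeed, for $M'>M$ there is, by continuity, a largest $t\in[0,\alpha]$ with $|\theta(t)-\theta(0)|\le M't$, and the bound on the upper limit excludes $t<\alpha$.

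Together with (3.6) for $t=0$, this gives $|\varepsilon(\cdot,\alpha)|\le4\gamma|\Lambda h|\in L_1(\Omega)$. The function $\varepsilon(\cdot,\alpha)$ is measurable by Remark 2.3 and tends to zero a.e. by Definition 2.1. The dominated convergence theorem applies. □

*Proof of Theorem 3.1.* By Remark 2.3 and (2.1) with $r=|\Lambda u|$, the value $\mathcal I(u)$ is finite and Lemma 3.2 applies to both sets in (3.2). So they are nonempty, convex and weak\* compact. Use (3.3) at $(1,h)$ for the first set and at $(-1,-h)$ for the second. This yields

$$\Phi_{\mathcal I}(u;h)=\int_\Omega\Phi_g(x,\Lambda u(x);\Lambda h(x))\,dx,\qquad\Psi_{\mathcal I}(u;h)=\int_\Omega\Psi_g(x,\Lambda u(x);\Lambda h(x))\,dx.$$

Hence $\Phi_{\mathcal I}(u;0)+\Psi_{\mathcal I}(u;0)=0$ and, by Lemma 3.3,

$$\mathcal I(u+\alpha h)-\mathcal I(u)-\Phi_{\mathcal I}(u;\alpha h)-\Psi_{\mathcal I}(u;\alpha h)=\alpha\int_\Omega\varepsilon(x,\alpha)\,dx=o(\alpha).\qquad\square$$

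Formula (3.3) also gives the continuity statements of [6], Theorem 2.3.

**Theorem 3.4.** *Under the assumptions of Theorem 3.1, the mappings (3.2) are Hausdorff continuous on $E$ if $p>1$. They are also Hausdorff continuous for $p=1$ if each of $\underline dg$, $\overline dg$ has the form $\operatorname{co}\{[a_i(x,y),v_i]\mid 1\le i\le l\}$ with Carathéodory functions $a_i$ and constant vectors $v_i$.*

*Proof.* We use Hörmander's formula [9]: the Hausdorff distance between two nonempty bounded convex weak\* compact subsets of a dual space is the supremum, over the unit ball, of the absolute difference of their support functions.

Let $u_k\to u$. It suffices to prove convergence along a subsequence, so we may assume that $\sum_k\|u_k-u\|<\infty$. Then $r=|\Lambda u|+\sum_k|\Lambda u_k-\Lambda u|$ belongs to $L_p(\Omega)$, $|\Lambda u_k|\le r$, and $\Lambda u_k\to\Lambda u$ a.e. Take $\beta,\gamma$ from (2.1) for this $r$. Put $F_k=\underline dg(\cdot,\Lambda u_k(\cdot))$ and $F=\underline dg(\cdot,\Lambda u(\cdot))$; the mapping $\overline dg$ is treated identically. By (3.3),

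$$\rho_H(\mathcal J(F_k),\mathcal J(F))\le\sup_{|t|\le1,\ \|h\|\le1}\int_\Omega\big|\sigma(F_k,[t,\Lambda h])-\sigma(F,[t,\Lambda h])\big|\,dx.\tag{3.7}$$

Rescale $F_k$ and $F$ as in (3.4), and let $\delta_k(x)=\rho_H(K_k(x),K(x))$. This function is measurable, because the supremum in Hörmander's formula may be taken over rational vectors. Also $\delta_k\le4$, and $\delta_k\to0$ a.e. by the Carathéodory condition. The integrand in (3.7) is at most $\delta_k(\beta+\gamma|\Lambda h|)$, so

$$\rho_H(\mathcal J(F_k),\mathcal J(F))\le\|\delta_k\beta\|_1+\|\Lambda\|\,\|\delta_k\gamma\|_q.$$

If $p>1$, then $q<\infty$ and both terms tend to zero by dominated convergence.

In the special case with $p=1$, the integrand in (3.7) is at most $\max_i|a_i(x,\Lambda u_k(x))-a_i(x,\Lambda u(x))|$. This function is bounded by $2\beta$ and tends to zero a.e., so dominated convergence applies again. □

The companion result for smooth arguments ([5], Thm. 5.7) is now a special case. Its assumptions of uniform codifferentiability and of the segment property are not needed.

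**Corollary 3.5.** *Let $\Omega$ be open and bounded, and let $g$ be continuous on $\overline\Omega\times\mathbb R^{m+md}$ and codifferentiable in $y$, with $\underline dg$ and $\overline dg$ Hausdorff continuous in $(x,y)$ on this set. Then $\mathcal I$ is continuously codifferentiable on $E=C^1(\overline\Omega,\mathbb R^m)$, with the codifferential (3.2) for $\Lambda u=(u,\nabla u)$.*

*Proof.* The operator $\Lambda$ is bounded from $E$ to $L_\infty$. Being continuous, $g$, $\underline dg$ and $\overline dg$ satisfy the Carathéodory condition and are bounded on each compact set $\overline\Omega\times\{|y|\le N\}$. Constants are integrable on $\Omega$, so $g$ is admissible of order $\infty$. Apply Theorems 3.1 and 3.4. □

## 4. Necessary optimality conditions

For completeness we deduce the Euler–Lagrange inclusion of [5]. The argument is that of [5], Theorem 2.8, specialized to an affine constraint. As in [5], Remark 4.7, the codifferential of $g$ is normalized so that

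$$\Phi_g(x,y;0)=\Psi_g(x,y;0)=0.\tag{4.1}$$

**Theorem 4.1.** *Let the assumptions of Theorem 3.1 and (4.1) hold, let $E_0$ be a linear subspace of $E$, and let $u^*$ be a local minimizer of $\mathcal I$ on $u^*+E_0$. Then for every measurable selection $[0,w]$ of $\overline dg(\cdot,\Lambda u^*(\cdot))$ there is a measurable selection $[0,v]$ of $\underline dg(\cdot,\Lambda u^*(\cdot))$ such that*

$$\int_\Omega\langle v(x)+w(x),\Lambda h(x)\rangle\,dx=0\qquad\forall h\in E_0.\tag{4.2}$$

*Proof.* Let $[0,\psi]\in\overline d\mathcal I(u^*)$ be the pair generated by $[0,w]$, and put

$$Q(t,h)=\max_{[A,\varphi]\in\underline d\mathcal I(u^*)}(tA+\varphi(h))+\psi(h).$$

This functional is sublinear and continuous. By (4.1), $Q(1,0)=0$ and all $A\le0$, so $Q$ is nonincreasing in $t$. For $h\in E_0$ and small $\alpha>0$, Theorem 3.1 and convexity give

$$0\le\mathcal I(u^*+\alpha h)-\mathcal I(u^*)\le Q(1,\alpha h)+o(\alpha)\le\alpha Q(1,h)+o(\alpha).$$

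Hence $Q(1,h)\ge0$. By homogeneity and monotonicity in $t$, it follows that $Q\ge0$ on $\mathbb R\times E_0$.

The Hahn–Banach theorem yields a linear $\ell\le Q$ on $\mathbb R\times E$ that vanishes on $\mathbb R\times E_0$. It is continuous because $Q$ is. Since $Q$ is the support function of the convex weak\* compact set $\underline d\mathcal I(u^*)+[0,\psi]$, the separation theorem shows that $\ell$ belongs to this set. Thus some selection $[a,v]$ satisfies (4.2) and $\int_\Omega a\,dx=0$. As $a\le0$, we get $a=0$ a.e. □

**Remark 4.2.** Let $\Lambda u=(u,\nabla u)$, and let $E_0$ contain the smooth compactly supported functions. Then (4.2) shows that $\zeta=v_2+w_2$ has the distributional divergence $v_1+w_1$. Consequently, for a.e. $x$,

$$[0,\operatorname{div}\zeta(x),\zeta(x)]\in\underline dg(x,u^*(x),\nabla u^*(x))+\{[0,w_1(x),w_2(x)]\}.$$

Both $\zeta$ and $\operatorname{div}\zeta$ belong to $L_q$ by (2.1), and they are bounded in the setting of Corollary 3.5. These are Theorems 6.1 and 6.2 of [5].

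## 5. An example

The following standard example shows that, for $p=1$, the additional assumption in Theorem 3.4 cannot simply be omitted.

Let $\Omega=(0,1)$, $m=p=1$ and $g(x,u,\xi)=\sin\xi$, with $\underline dg=\{[0,0,\cos\xi]\}$ and $\overline dg=\{0\}$. This integrand is admissible, and (3.2) gives

$$\underline d\mathcal I(u)=\{[0,\varphi_u]\},\qquad\varphi_u(h)=\int_0^1\cos(u'(x))\,h'(x)\,dx.$$

The functions $u_k(x)=\pi\min\{x,1/k\}$ tend to zero in $W^{1,1}(0,1)$. For $h_k(x)=\min\{kx,1\}$ one has $\|h_k\|_1+\|h_k'\|_1\le2$ and $\varphi_0(h_k)-\varphi_{u_k}(h_k)=2$. Hence $\|\varphi_0-\varphi_{u_k}\|\ge1$, and the codifferential (3.2) is not Hausdorff continuous at zero.
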